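# Posterior propriety in generalized extreme value regression for binary response data: An exact criterion for every design and every shape prior

Claude

*Autonomous unpublished manuscript*

## Abstract

When a binary regression is fitted with a flat prior on the coefficients, one must first know whether the posterior distribution exists. For the generalized extreme value (GEV) link this is delicate, because an unknown shape parameter controls both tails of the response curve. Wang and Dey (2010) proved propriety when the shape is uniform on $[-1,1)$ and the data contain more disjoint nonseparated blocks than there are coefficients. In this paper we give a condition that is necessary and sufficient for every data set and every prior on the shape, proper or improper. It follows from matching upper and lower bounds for the integrated likelihood on the whole real line, expressed through misclassification counts. The same bounds determine which posterior moments of the coefficient vector exist. We also obtain exact criteria for general link functions, and for ordinal GEV regression with a shape prior of bounded support.

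## 1. Introduction

Skewed link functions are often used when one outcome of a binary response is much more frequent than the other. Wang and Dey (2010) built such a link from the GEV distribution, so that a shape parameter $\xi$ lets the data choose the direction and amount of skewness. A flat prior on the $k$ regression coefficients is a common default, but it can be used only if the posterior is proper.

For a fixed link with light tails the answer is known. Chen and Shao (2001) show that overlap of the two response groups, in the sense of Albert and Anderson (1984), is necessary for propriety, and that it is sufficient if the link distribution has a finite $k$th moment. For heavier tails they obtain sufficient conditions by dividing the sample into blocks that overlap separately. Wang and Dey (2010, Theorem 1) apply this device to the GEV link. They prove propriety when $\xi$ is uniform on $[-1,1)$ and there are $p>k$ such blocks. This requires at least $(k+1)^2$ observations. The interval also excludes both shape estimates, $1.40$ and $-1.11$, reported in their application.

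Several authors have continued this work. Roy and Kaiser (2013) consider binomial regression with parametric families of links. Roy and Dey (2014), the closest successor, give necessary conditions and sufficient conditions for binary and ordinal GEV models. To our knowledge, these papers leave a gap between overlap and the block conditions, and do not determine which shape priors are allowed. Northrop and Attalides (2016) treat reference priors for directly observed GEV data. Recently, Karakuş and Eyüpoğlu (2026) characterized posterior moments in binary regression under proper heavy-tailed priors. Their link is fixed and its tails decay faster than every power, which rules out GEV links with $\xi>0$.

We determine all pairs of data sets and shape priors for which the binary GEV posterior is proper. To do so, we find the order of the likelihood integrated over the coefficients, uniformly in $\xi\in\mathbb R$. For overlapping data and a model with an intercept, it has a pole at an explicit positive value of $\xi$, is infinite beyond that value, and grows factorially as $\xi\to-\infty$.

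The proofs borrow several ideas. Dividing an integral into ordered sectors and counting powers goes back to Weinberg (1960) and Hepp (1966). Karakuş and Eyüpoğlu (2026) apply this method to simplicial cones in binary regression. Our formulas for the location and order of the pole are analogous to those for the log canonical threshold of a hyperplane arrangement and its multiplicity [Mustaţă (2006); Kosta and Windisch (2024)]. For negative shapes we combine Laplace's method with the greatest convex minorant used in isotonic regression [Barlow et al. (1972)].

Section 2 presents data sets that the block condition cannot classify. Section 3 states the three theorems, and Section 4 applies them to common priors, designs and links. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. A motivating family of data sets

Consider an intercept and one covariate taking the values $1,\dots,s+2$, with responses
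$$
y=(0,\underbrace{1,\dots,1}_{s},0),\qquad s\ge1 .
$$
These data overlap for every $s$, since a nonzero affine function cannot be nonpositive at both ends and nonnegative at an interior point. They never satisfy the block condition, which needs three blocks and a failure in each.

The posterior nevertheless depends strongly on $s$. Table 1, derived in Section 4.2, shows that overlap is not sufficient and that the block condition is not necessary.

**Table 1.** *The posterior under a flat prior on the coefficients $\beta$ and $\xi\sim U[-1,1)$*

| Successes $s$ | Proper | $E(\lVert\beta\rVert\mid y)<\infty$ | $E(\lVert\beta\rVert^2\mid y)<\infty$ |
|---|---|---|---|
| 1 or 2 | No | — | — |
| 3 | Yes | No | No |
| 4 | Yes | Yes | No |
| 5 or more | Yes | Yes | Yes |

## 3. Posterior propriety for the generalized extreme value link model

The data are responses $y_i\in\{0,1\}$ and covariates $x_i\in\mathbb R^k$, $i=1,\dots,n$. The design matrix $X$ has rows $x_i'$. Observation $i$ is a success if $y_i=1$ and a failure otherwise, and $\tau_i=2y_i-1$.

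For functions with values in $[0,\infty]$, we write $f\asymp g$ if $cg\le f\le Kg$ for some constants $0<c\le K<\infty$. Constants may depend on the data and on the moment order $q$, but not on $\xi$ or on variables of integration. We set $1/0=\infty$ and $0^0=1$.

### 3.1. The model and its integrated likelihood

Let $G_\xi(t)=\exp\{-(1+\xi t)_+^{-1/\xi}\}$ be the GEV distribution function, with $G_0(t)=\exp(-e^{-t})$. The success probability is $F_\xi(x_i'\beta)$, where
$$
F_\xi(\eta)=1-G_\xi(-\eta)=1-\exp\{-(1-\xi\eta)_+^{-1/\xi}\}.
$$
For real $q\ge0$ define
$$
L(\beta,\xi)=\prod_{i=1}^nF_\xi(x_i'\beta)^{y_i}\{1-F_\xi(x_i'\beta)\}^{1-y_i},
\qquad
Z_q(\xi)=\int_{\mathbb R^k}\|\beta\|^qL(\beta,\xi)\,d\beta .
$$
The prior is $d\beta\,\pi(d\xi)$, where $\pi$ is any nonzero $\sigma$-finite Borel measure. Since $Z_0>0$, the posterior is proper exactly when $\int Z_0\,d\pi<\infty$. In that case $E(\|\beta\|^q\mid y)$ is finite exactly when $\int Z_q\,d\pi<\infty$.

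### 3.2. Faces and misclassification counts

For $v\in\mathbb R^k$, count the misclassified successes and failures:
$$
N(v)=\#\{i:y_i=1,\ x_i'v<0\},\qquad M(v)=\#\{i:y_i=0,\ x_i'v>0\}.
$$
The data *overlap* if $N(v)+M(v)\ge1$ for all $v\ne0$. This implies that $X$ has rank $k$.

Suppose that $X$ has rank $k$. A *face* is a maximal set of nonzero vectors $v$ on which the signs ($-$, $0$ or $+$) of $x_1'v,\dots,x_n'v$ are constant. There are finitely many faces. Each is a relatively open convex cone on which $N$ and $M$ are constant.

Write $C\prec C'$ if $C\ne C'$ and $C$ lies in the closure of $C'$. Every nonzero sign of $C$ is then shared by $C'$, so $N$ and $M$ are nondecreasing along chains of faces. A *flag* is a chain $C_1\prec\dots\prec C_k$, necessarily with $\dim C_j=j$. Along a flag, or an initial part of one, we write
$$
N_j=N(C_j),\quad M_j=M(C_j),\quad N_0=M_0=0,\quad \Delta N_j=N_j-N_{j-1},\quad \Delta M_j=M_j-M_{j-1}.
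$$

Now assume overlap. Positive shapes are governed by the faces with $M=0$. Put
$$
\xi_q=\min\Big\{\frac{N(C)}{\dim C+q}:\ M(C)=0\Big\},\tag{3.1}
$$
with $\min\emptyset=\infty$. If $\xi_q<\infty$, let $m_q\ge1$ be the largest number of faces in a chain of minimizers of (3.1).

Negative shapes are governed by the faces with $N=0$. Put $w_0=0$ and $w_j=j+q$ for $j\ge1$. Consider an initial part $C_1\prec\dots\prec C_t$ of a flag with $N_t=0$. Let $\psi$ be the greatest convex function on $[0,w_t]$ with $\psi(w_j)\le M_j$ for $0\le j\le t$, and let $s_j$ be its slope on $[w_{j-1},w_j]$. Overlap gives $M_1\ge1$, so $0<s_1\le\dots\le s_t$. Attach to the chain the numbers
$$
\kappa=\prod_{j=1}^ts_j^{\,w_j-w_{j-1}},\qquad h=\#\{1\le j\le t:\psi(w_j)=M_j\}.\tag{3.2}
$$
Let $d$ be the largest dimension of a face with $N=0$. Among the above chains with $t=d$, let $\kappa_q$ be the least value of $\kappa$, and let $h_q$ be the largest $h$ among the chains attaining it. If no face has $N=0$, set $d=0$, $\kappa_q=1$ and $h_q=0$.

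### 3.3. The criterion

For $\xi<\xi_q$ define
$$
W_q(\xi)=
\begin{cases}
|\xi|^{h_q/2-k-q}\,\big(|\xi|/e\big)^{w_d|\xi|}\,\kappa_q^{-|\xi|},&\xi<-1,\\[3pt]
(\xi_q-\xi)^{-m_q},&-1\le\xi<\xi_q<\infty,\\[3pt]
(2+\xi)^{-k-q},&-1\le\xi<\xi_q=\infty .
\end{cases}\tag{3.3}
$$

**Theorem 1.** *Let $q\ge0$. If the data do not overlap, then $Z_q(\xi)=\infty$ for every $\xi$. If they overlap, then*
$$
Z_q(\xi)\asymp W_q(\xi)\quad\text{for }\xi<\xi_q,\qquad Z_q(\xi)=\infty\quad\text{for }\xi\ge\xi_q .
$$
*Consequently, $\int Z_q\,d\pi<\infty$ if and only if*

1. *the data overlap,*
2. *$\pi([\xi_q,\infty))=0$, and*
3. *$\int_{(-\infty,\xi_q)}W_q\,d\pi<\infty$.*

*In particular, these conditions with $q=0$ are necessary and sufficient for posterior propriety.*

The criterion depends on the covariates only through their sign patterns. All quantities in (3.3) can be found by finite enumeration, before any posterior simulation.

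### 3.4. Other links and ordinal responses

The first step toward Theorem 1 is a comparison that needs no assumption on the tails of the link. For a continuous distribution function $F$, let $L_F(\beta)$ be the binary likelihood with success probabilities $F(x_i'\beta)$. For a flag $\varphi$ put
$$
Q_{\varphi,q}(F)=\int_{r_1>\dots>r_k>0}r_1^q\prod_{j=1}^kF(-r_j)^{\Delta N_j}\{1-F(r_j)\}^{\Delta M_j}\,dr .
$$

**Theorem 2.** *Let $X$ have rank $k$, let $q\ge0$, and suppose that $\delta\le F(0)\le1-\delta$ for some $\delta>0$. There are positive constants $c,K$, depending only on $X$ and $q$, such that*
$$
c\,\delta^n\sum_\varphi Q_{\varphi,q}(F)\le\int\|\beta\|^qL_F(\beta)\,d\beta\le K\sum_\varphi Q_{\varphi,q}(F).
$$
*Hence, for any measurable family $\{F_\lambda\}$ of such links with a common $\delta$, the prior $d\beta\,\pi(d\lambda)$ gives a proper posterior if and only if $\int Q_{\varphi,0}(F_\lambda)\,\pi(d\lambda)<\infty$ for every flag $\varphi$.*

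We next turn to ordinal responses $y_i\in\{1,\dots,J\}$, for which the GEV link was studied by Roy and Dey (2014). Take cutpoints $-\infty=\gamma_0<\gamma_1=0<\gamma_2<\dots<\gamma_J=\infty$. The parameter $\theta=(\beta,\gamma_2,\dots,\gamma_{J-1})$ ranges over an open cone $\Theta\subset\mathbb R^D$, where $D=k+J-2$. The likelihood is
$$
\tilde L(\theta,\xi)=\prod_{i=1}^n\{G_\xi(u_i)-G_\xi(\ell_i)\},\qquad \ell_i=\gamma_{y_i-1}-x_i'\beta,\quad u_i=\gamma_{y_i}-x_i'\beta .
$$
Here the data *overlap* if every nonzero $\theta\in\overline\Theta$ has $\ell_i>0$ or $u_i<0$ for some $i$. Faces are the sign classes in $\overline\Theta\setminus\{0\}$ of the finite forms among $\ell_i$, $u_i$ and $\gamma_j-\gamma_{j-1}$. On a face $C$ define
$$
N(C)=\#\{i:\ell_i>0\},\quad M(C)=\#\{i:u_i<0\},\quad T(C)=\#\{i:\ell_i=u_i>0\},
$$
and put
$$
\tilde\xi_q=\min\Big\{\frac{N(C)}{\dim C+q-T(C)}:\ M(C)=0,\ T(C)<\dim C+q\Big\}.
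$$
Let $\tilde m_q$ be the largest number of faces in a chain of minimizers.

**Theorem 3.** *Let $q\ge0$ and let $\pi$ have bounded support. Then $\iint\|\theta\|^q\tilde L\,d\theta\,\pi(d\xi)<\infty$ if and only if the data overlap, $\pi([\tilde\xi_q,\infty))=0$, and*
$$
\int_{(-\infty,\tilde\xi_q)}(\tilde\xi_q-\xi)^{-\tilde m_q}\,\pi(d\xi)<\infty .
$$
*The last integrand is read as $1$ when $\tilde\xi_q=\infty$.*

## 4. Applications of the criterion

Throughout this section the responses are binary.

### 4.1. Uniform shape priors and the block condition

**Corollary 1.** *Let $\pi$ be uniform on a bounded interval with right endpoint $B$. Then $\int Z_q\,d\pi<\infty$ if and only if the data overlap and $B<\xi_q$. In particular, under $U[-1,1)$ the posterior is proper if and only if $X$ has rank $k$ and*
$$
N(C)>\dim C\quad\text{for every face } C \text{ with } M(C)=0 .\tag{4.1}
$$

The blocks in Wang and Dey (2010) are required to have a signed design matrix $X^*=(\tau_ix_i')$ of rank $k$, with $a'X^*=0$ for some positive vector $a$. Such a block overlaps. Indeed, for $v\ne0$ the vector $X^*v$ is nonzero and orthogonal to $a$, so it has a negative entry.

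**Corollary 2.** *If the data contain $p\ge1$ disjoint blocks that each overlap, then $\xi_q\ge p/(k+q)$. For every $p$ and $k$, there is such a data set, with an intercept, for which equality holds for all $q\ge0$.*

The case $p>k$, $q=0$ and $B=1$ recovers the theorem of Wang and Dey. Their hypothesis does not guarantee a posterior mean, since $p=k+1$ is compatible with $\xi_1=1$.

### 4.2. Models with an intercept

**Corollary 3.** *Suppose that the data overlap and the model has an intercept. Let $n_1$ be the number of successes.*

(a) *We have $\xi_q\le\min(n_1,n-k)/(k+q)$ and $d=k$. The posterior is therefore improper if the support of $\pi$ is unbounded above. It is also improper if $\pi$ has a density that is at least $ce^{-b|\xi|}$ near $-\infty$, for some $b,c>0$.*

(b) *A normal prior truncated to $(-\infty,B]$ gives a proper posterior if and only if $B<\xi_0$.*

(c) *The smallest sample size at which $U[-1,1)$ can give a proper posterior is $2k+1$.*

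For example, the payments data of Wang and Dey (2010, Table 2) contain 127 successes in agriculture, and their model has an indicator for that industry. The negative of the corresponding coordinate vector has $M=0$ and $N=127$, so $Z_0(\xi)=\infty$ for $\xi\ge127$. Their $N(0,10^4)$ shape prior puts about one tenth of its mass there, and so cannot be combined with a flat prior on $\beta$. Their reported fit used a proper prior on $\beta$ and has a proper posterior.

For designs in general position, the criterion involves only two integers,
$$
N_*=\min\{N(C):M(C)=0\},\qquad M_*=\min\{M(C):N(C)=0\}.
$$
These are one-sided versions of the overlap counts of Christmann and Rousseeuw (2001).

**Corollary 4.** *Suppose that the data overlap, the model has an intercept, and any $k$ rows of $X$ are linearly independent. Put $w=k+q$. Then $\int Z_q\,d\pi<\infty$ if and only if $\pi([N_*/w,\infty))=0$ and*
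$$
\int_{(-\infty,-1)}\frac{\Gamma(1+w|\xi|)}{|\xi|^{w}M_*^{\,w|\xi|}}\,\pi(d\xi)+\int_{[-1,N_*/w)}\frac{\pi(d\xi)}{N_*-w\xi}<\infty .
$$

For the data of Section 2, every face with $M=0$ has $N=s$. Thus $\xi_q=s/(2+q)$, and Corollary 1 gives Table 1.

### 4.3. Fixed links with polynomial tails

**Corollary 5.** *Let $X$ have rank $k$. Suppose that $F(-r)\asymp r^{-\alpha}$ and $1-F(r)\asymp r^{-\alpha'}$ for $r\ge1$, where $\alpha,\alpha'>0$. Then $\int\|\beta\|^qL_F\,d\beta<\infty$ if and only if*
$$
\alpha N(C)+\alpha'M(C)>\dim C+q\quad\text{for every face }C .
$$

Taking $\alpha=\alpha'=\nu$ gives the exact condition for the Student $t_\nu$ link. This includes the range $\nu\le k$, where the $k$th moment assumption of Chen and Shao (2001) fails.

## 5. Conclusion and discussion

Theorem 1 settles posterior propriety for binary GEV regression with a flat prior on the coefficients. With an intercept, the shape prior must be bounded above by a threshold determined by the data, and its left tail must offset factorial growth. Truncating a normal prior below the threshold meets both requirements.

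Two questions remain. Theorem 3 does not cover ordinal models with shape priors of unbounded support. Also, the number of faces is polynomial in $n$ for fixed $k$ but can grow exponentially with $k$. For large designs it would be useful to have easily computed bounds on $\xi_q$ sharper than those in Corollaries 2 and 3.

## Appendix

### Coordinates on a flag

Faces and flags are defined as in Section 3.2 for any finite family of linear forms on $\mathbb R^D$ whose only common zero is the origin. The closures of the faces are pointed polyhedral cones. Since the face lattice of such a cone is graded by dimension, and every face lies in the closure of an open one, every chain is contained in a flag. Write $S_D=\{r:r_1>\dots>r_D>0\}$.

**Lemma 1.** *There are constants $c_1,c_2>0$ and, for each flag $\varphi=(C_1,\dots,C_D)$, an invertible linear map $B_\varphi$ with the following properties.*

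(a) *For $r\in S_D$ we have $\|B_\varphi r\|\asymp r_1$. If $f$ is one of the forms and $j$ is the first index at which $f\ne0$ on $C_j$, then $f(B_\varphi r)$ has the sign of $f$ on $C_j$, and*
$$
c_1r_j\le|f(B_\varphi r)|\le c_2r_j .
$$
*In particular, $B_\varphi S_D\subset C_D$.*

(b) *Each open face $C$ is covered, up to a null set, by the sets $B_\varphi S_D$ with $\varphi$ ending in $C$.*

*Proof.* Choose a point $v_C$ in each face, and write $v_j=v_{C_j}$. For each $j$, some form vanishes on $C_1,\dots,C_{j-1}$ but not on $C_j$. Hence $v_1,\dots,v_D$ are linearly independent. Define
$$
B_\varphi r=\sum_{j=1}^D(r_j-r_{j+1})v_j,\qquad r_{D+1}=0 .
$$
On $S_D$ the coefficients are positive and sum to $r_1$, which gives the norm estimate. For $f$ and $j$ as in (a), the numbers $f(v_s)$ vanish for $s<j$ and have a common nonzero sign for $s\ge j$. The coefficients with $s\ge j$ sum to $r_j$. So (a) holds with $c_1$ and $c_2$ the least and greatest nonzero values of $|f(v_C)|$.

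For (b), let $v$ lie in a face $C$, and let $t>0$ be the minimum of $f(v)/f(v_C)$ over the forms not vanishing on $C$. Then $v-tv_C$ is zero or lies in a face preceding $C$. Repeating this step writes $v$ as a positive combination of the chosen points along a chain ending in $C$. Extending the chain to a flag $\varphi$ shows that $v\in B_\varphi\overline{S_D}$. The boundary of $S_D$ is null. ∎

### Proof of Theorem 2

Apply Lemma 1 to the forms $x_i'\beta$. The integral over $\mathbb R^k$ lies between the maximum and the sum of the integrals over the finitely many sets $B_\varphi S_k$. Fix a flag and put $\beta=B_\varphi r$.

An observation that is not misclassified on $C_k$ contributes a factor in $[\delta,1]$ to $L_F$. Exactly $\Delta N_j$ successes are first misclassified on $C_j$, and each contributes a factor between $F(-c_2r_j)$ and $F(-c_1r_j)$. Likewise, $\Delta M_j$ failures each contribute a factor between $1-F(c_2r_j)$ and $1-F(c_1r_j)$.

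Substitute $r\mapsto r/c_2$ in the lower bound and $r\mapsto r/c_1$ in the upper bound. The integral over $B_\varphi S_k$ then lies between $c\delta^nQ_{\varphi,q}(F)$ and $KQ_{\varphi,q}(F)$. This proves the inequalities, and the last assertion follows from Tonelli's theorem. ∎

### Two integral estimates

**Lemma 2.** *Let $f,g:(0,\infty)\to[0,1]$ be measurable and at least $c_0>0$ on $(0,1/2]$. For every flag,*
$$
\int_{S_k}r_1^q\prod_{j=1}^kf(r_j)^{\Delta N_j}g(r_j)^{\Delta M_j}\,dr\asymp\sum_{t=0}^kI_t,
$$
*where $I_0=1$ and*
$$
I_t=\int_{r_1>\dots>r_t>1}r_1^q\prod_{j=1}^tf(r_j)^{\Delta N_j}g(r_j)^{\Delta M_j}\,dr .
$$
*The constants depend only on $c_0,n,k,q$.*

*Proof.* Divide $S_k$ according to the number $t$ of coordinates exceeding $1$. The integral over the $t$th piece is $I_t$ times an integral over $1\ge r_{t+1}>\dots>r_k>0$. The latter is at most $1$. Restricting it to $1/2>r_{t+1}>\dots>r_k>1/4$ bounds it below by a positive constant. ∎

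We shall evaluate such integrals by putting $r_j=\exp(z_j+\dots+z_t)$, $z\in(0,\infty)^t$. The Jacobian is $\prod_jr_j$, so for real $e_1,\dots,e_t$,
$$
\int_{r_1>\dots>r_t>1}r_1^q\prod_{j=1}^tr_j^{-e_j}\,dr=\prod_{j=1}^t\frac1{(e_1+\dots+e_j-j-q)_+}.\tag{A.1}
$$

**Lemma 3.** *Let $0=M_0<M_1\le\dots\le M_t$, and define $\kappa$ and $h$ by (3.2). Uniformly for $a\ge1$,*
$$
H(a):=\int_{r_1>\dots>r_t>1}r_1^q\exp\Big(-\sum_{j=1}^t\Delta M_j\,r_j^{1/a}\Big)dr\asymp a^{h/2}(a/e)^{w_ta}\kappa^{-a}.
$$

*Proof.* The function $H$ is positive and nondecreasing, and it is finite because $M_1>0$. It therefore suffices to consider $a\ge\max(1,s_t)$.

Put $b_j=w_j-w_{j-1}\ge1$ and $\lambda_j=M_j-\psi(w_j)\ge0$. The minorant passes through both endpoints and changes slope only at points of contact. Thus $\lambda_0=\lambda_t=0$, and $s_j=s_{j+1}$ whenever $\lambda_j>0$. Also,
$$
\Delta M_j=b_js_j+\lambda_j-\lambda_{j-1}.
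$$
Substitute $r_j=(ae^{z_j}/s_j)^a$, so that $dr_j=ar_j\,dz_j$. Summation by parts in the exponent gives
$$
H(a)=a^t(a/e)^{w_ta}\kappa^{-a}\int_{U_a}e^{-a\{\Phi_0(z)+\Phi_1(z)\}}\,dz,\tag{A.2}
$$
where $U_a=\{z:e^{z_1}/s_1>\dots>e^{z_t}/s_t>1/a\}$ and
$$
\Phi_0(z)=\sum_{j=1}^tb_j(e^{z_j}-1-z_j),\qquad
\Phi_1(z)=\sum_{j:\lambda_j>0}\frac{\lambda_j}{s_j}(e^{z_j}-e^{z_{j+1}}).
$$
We show that the integral in (A.2) is of order $a^{h/2-t}$. Use the coordinates $\zeta_j=z_j-z_{j+1}$, with $z_{t+1}=0$, whose Jacobian is one. On $U_a$ we have $\zeta_j>0$ whenever $\lambda_j>0$, so $\Phi_1\ge0$.

For the upper bound, note that $\Phi_0\ge1/e$ outside $[-1,1]^t$. That region contributes at most
$$
e^{-(a-1)/e}\int_{\mathbb R^t}e^{-\Phi_0(z)}\,dz,
$$
which is exponentially small in $a$. On $U_a\cap[-1,1]^t$,
$$
\Phi_0+\Phi_1\ge c\Big(\sum_{j\ge1:\,\lambda_j=0}\zeta_j^2+\sum_{j:\,\lambda_j>0}\zeta_j\Big).
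$$
The first sum has $h$ terms and the second has $t-h$. Integration gives the bound $Ka^{-h/2}a^{-(t-h)}=Ka^{h/2-t}$.

For the lower bound, take the box in which $0<\zeta_j<a^{-1/2}$ if $\lambda_j=0$, and $0<\zeta_j<a^{-1}$ if $\lambda_j>0$. On this box $z_1>\dots>z_t>0$. Since $s_1\le\dots\le s_t\le a$, the box lies in $U_a$. Its volume is $a^{h/2-t}$, and $\Phi_0+\Phi_1\le K/a$ on it. ∎

### Proof of Theorem 1

Suppose first that overlap fails. Then some $v\ne0$ has $\tau_ix_i'v\ge0$ for all $i$, so $L(\beta+tv,\xi)\ge L(\beta,\xi)$ for $t\ge0$. For fixed $\xi$, the likelihood is bounded away from zero on a small ball about the origin. It is therefore bounded away from zero on a half-infinite tube, and $Z_q(\xi)=\infty$.

Now assume overlap, and put $\varepsilon=1/(k+q+1)$. By (3.1), $\xi_q\ge1/(k+q)>\varepsilon$. Since $F_\xi(0)=1-e^{-1}$ for every $\xi$, Theorem 2 gives
$$
Z_q(\xi)\asymp\sum_\varphi Q_{\varphi,q}(F_\xi),\qquad \xi\in\mathbb R.\tag{A.3}
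$$
We consider three ranges of $\xi$.

*The range $-1\le\xi\le\varepsilon$.* Where $\xi\eta<1$,
$$
\log[-\log\{1-F_\xi(\eta)\}]=\int_0^\eta\frac{dt}{1-\xi t},
$$
and the derivative in $\xi$ is $\int_0^\eta t(1-\xi t)^{-2}dt\ge0$. Where $\xi\eta\ge1$, the value of $F_\xi(\eta)$ is $1$ for $\eta>0$ and $0$ for $\eta<0$. Thus $F_\xi(\eta)$ is nondecreasing in $\xi$. For $A\ge1$, $-A\le\xi\le\varepsilon$ and $r\ge0$, it follows that
$$
F_\xi(-r)\le(1+\varepsilon r)^{-1/\varepsilon},\qquad 1-F_\xi(r)\le\exp\{-(1+Ar)^{1/A}\}.\tag{A.4}
$$
Take $A=1$. Every flag has $N_1+M_1\ge1$, so
$$
Q_{\varphi,q}(F_\xi)\le K\int_0^\infty r^{k+q-1}(1+r)^{-1/\varepsilon}\,dr<\infty .
$$
Moreover, $L$ is continuous and positive on the product of $[-1,\varepsilon]$ and a small closed ball about the origin. Hence $Z_q\asymp1\asymp W_q$ on this range.

*The range $\xi\ge\varepsilon$.* Substitute $r\mapsto r/\xi$ in $Q_{\varphi,q}$. The result is $\xi^{-k-q}$ times the integral of Lemma 2, with
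$$
f(r)=1-\exp\{-(1+r)^{-1/\xi}\},\qquad g(r)=\exp\{-(1-r)_+^{-1/\xi}\}.
$$
Both functions are bounded away from zero on $(0,1/2]$, uniformly in $\xi\ge\varepsilon$. For $r\ge1$ we have $g(r)=0$ and
$$
(1-e^{-1})2^{-1/\varepsilon}r^{-1/\xi}\le f(r)\le r^{-1/\xi}.
$$
So $I_t=0$ unless $M_t=0$. By (A.1) and (A.3),
$$
Z_q(\xi)\asymp\xi^{-k-q}\sum_\varphi\ \sum_{t\ge0:\,M_t=0}\ \prod_{j=1}^t\frac{\xi}{\{N_j-(j+q)\xi\}_+}.\tag{A.5}
$$

If $\xi_q=\infty$, only $t=0$ occurs, and $Z_q(\xi)\asymp\xi^{-k-q}$. Suppose that $\xi_q<\infty$. For $\xi\ge\xi_q$, any flag through a minimizer of (3.1) gives an infinite term.

On $[\varepsilon,\xi_q)$, the $j$th factor in (A.5) is of order $(\xi_q-\xi)^{-1}$ if $C_j$ is a minimizer, and of order $1$ otherwise. No product contains more than $m_q$ minimizers. Some product contains exactly $m_q$, because every chain extends to a flag. Hence $Z_q(\xi)\asymp(\xi_q-\xi)^{-m_q}$.

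*The range $\xi=-a<-1$.* Substitute $r\mapsto r/a$. The result is $a^{-k-q}$ times the integral of Lemma 2, now with
$$
f(r)=1-\exp\{-(1-r)_+^{1/a}\},\qquad g(r)=\exp\{-(1+r)^{1/a}\}.
$$
Again both functions are uniformly bounded away from zero on $(0,1/2]$. For $r\ge1$ we have $f(r)=0$. We also have $g(r)\asymp\exp(-r^{1/a})$, because $r^{1/a}\le(1+r)^{1/a}\le1+r^{1/a}$.

So $I_t=0$ unless $N_t=0$. If $N_t=0$ and $t\ge1$, overlap gives $M_1\ge1$ and Lemma 3 applies. Therefore
$$
Z_q(-a)\asymp a^{-k-q}\sum_\varphi\ \sum_{t\ge0:\,N_t=0}a^{h/2}(a/e)^{w_ta}\kappa^{-a},
$$
where $\kappa$ and $h$ belong to $C_1\prec\dots\prec C_t$, and the term with $t=0$ is $1$.

This is a finite sum of positive continuous functions on $[1,\infty)$. As $a\to\infty$, the dominant term is found by maximizing $t$, then minimizing $\kappa$, and then maximizing $h$. These choices give $d$, $\kappa_q$ and $h_q$, so $Z_q(-a)\asymp W_q(-a)$.

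Integrating the three estimates against $\pi$ completes the proof. ∎

### Proof of Theorem 3

Write $\tilde Z_q(\xi)=\int_\Theta\|\theta\|^q\tilde L\,d\theta$. Fix $A\ge1$ such that $[-A,A]$ contains the support of $\pi$. Choose a closed ball in $\Theta$ so near the origin that all finite $|\ell_i|$ and $|u_i|$ are at most $1/(2A)$ on it. By continuity, $\tilde L\ge c>0$ on this ball for $|\xi|\le A$. In particular, $\tilde Z_q$ is bounded away from zero on $[-A,A]$.

If overlap fails, some nonzero $v\in\overline\Theta$ has $\ell_i(v)\le0\le u_i(v)$ for all $i$. Translation by positive multiples of $v$ maps $\Theta$ into itself and does not decrease $\tilde L$. Thus $\tilde Z_q=\infty$ on $[-A,A]$.

Assume overlap from now on. A common zero of the forms lies in $\overline\Theta$ and hence is the origin, so Lemma 1 applies. The flags in $\overline\Theta$ give sets $B_\varphi S_D$ that lie in $\Theta$ and cover it up to a null set. Put $\varepsilon=1/(D+q+1)<\tilde\xi_q$.

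By compactness and homogeneity, $\max_i\max(\ell_i,-u_i)\ge c\|\theta\|$ on $\overline\Theta$. The $i$th likelihood factor is at most $\min\{G_\xi(u_i),1-G_\xi(\ell_i)\}$. The bounds (A.4), which hold for any $\varepsilon>0$, give $\tilde L\le K(1+\|\theta\|)^{-1/\varepsilon}$ for $-A\le\xi\le\varepsilon$. So $\tilde Z_q\asymp1$ on that range.

Let $\varepsilon\le\xi\le A$. On its support, the GEV density at $t$ is $s^{1+\xi}e^{-s}$ with $s=(1+\xi t)^{-1/\xi}$. It is uniformly bounded, and it vanishes for $t\le-1/\varepsilon$. For $t\ge-1/(2A)$ it is of order $\langle t\rangle^{-1-1/\xi}$, where $\langle t\rangle=\max(1,t)$. Consequently, for $-\infty\le\ell<u\le\infty$ with $u\ge-1/(4A)$,
$$
G_\xi(u)-G_\xi(\ell)\asymp\langle\ell\rangle^{-1/\xi}\min\{1,(u-\ell)/\langle\ell\rangle\}.\tag{A.6}
$$
The upper bound follows from the bounds on the density and its tail integral, and holds without the restriction on $u$. For the lower bound with $\ell\ge1$, integrate over $[\ell,\min(u,2\ell)]$. For $\ell<1$, integrate over $[\ell,u]\cap[-1/(2A),2]$, whose length is at least $\min\{u-\ell,1/(4A)\}$.

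Fix a flag in $\overline\Theta$, put $\theta=B_\varphi r$, and write $T_j=T(C_j)$. Choose $R\ge1$ with $c_1R\ge1/\varepsilon$. Consider the piece of $S_D$ on which exactly $t$ coordinates exceed $R$. If $M_t>0$, then some $u_i\le-1/\varepsilon$, and $\tilde L=0$ on this piece. If $M_t=0$, put $r_j=R\exp(z_j+\dots+z_t)$ for $j\le t$. We claim that
$$
\tilde L\le K\exp\Big\{-\sum_{s=1}^t(N_s/\xi+T_s)z_s\Big\}.\tag{A.7}
$$

To see this, take an observation counted in $N_t$. Let $j\le t$ be the first index at which $\ell_i>0$. Let $j'$ be the first index at which $u_i-\ell_i>0$, with $j'=0$ if $u_i=\infty$. By Lemma 1 and (A.6), its likelihood factor is at most a constant times
$$
\exp\Big(-\xi^{-1}\sum_{j\le s\le t}z_s-\sum_{j\le s<j',\ s\le t}z_s\Big).\tag{A.8}
$$
Here we used $r_{j'}\le R$ in the case $j'>t$. The observation is counted in $N_s$ exactly when $s\ge j$, and in $T_s$ exactly when $j\le s<j'$. Multiplying these bounds, and bounding all other factors by one, proves (A.7).

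For the reverse inequality, choose $0<\rho<1/2$ with $2c_2\rho\le1/(4A)$. Restrict the piece to $2\rho>r_{t+1}>\dots>r_D>\rho$. Then every $u_i\ge-1/(4A)$ and every $u_i-\ell_i\ge c_1\rho$, so the lower bound in (A.6) applies. An observation not counted in $N_t$ has $\ell_i<1$, and its factor is bounded away from zero. Every other factor is at least a constant times (A.8), now using $r_{j'}>\rho$ when $j'>t$. Thus (A.7) can be reversed, with a different constant, on the restricted piece.

Integrating, with $\|\theta\|\asymp r_1$ and Jacobian $\prod_{j\le t}r_j$, gives
$$
\tilde Z_q(\xi)\asymp\sum_\varphi\ \sum_{t\ge0:\,M_t=0}\ \prod_{j=1}^t\frac1{(N_j/\xi+T_j-j-q)_+},\qquad\varepsilon\le\xi\le A .
$$
In every factor $N_j\ge1$, by overlap. The sum is infinite if $\xi\ge\tilde\xi_q$. For $\xi<\tilde\xi_q$, a factor is of order $(\tilde\xi_q-\xi)^{-1}$ if $C_j$ is a minimizer, and of order $1$ otherwise. As in (A.5), the sum is of order $(\tilde\xi_q-\xi)^{-\tilde m_q}$, or of order $1$ if $\tilde\xi_q=\infty$. Integration against $\pi$ proves the theorem. ∎

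### Proofs of the corollaries

*Corollary 1.* Assume overlap. If $B<\xi_q$, then $W_q$ is bounded on the support of $\pi$. If $B>\xi_q$, condition 2 of Theorem 1 fails. If $B=\xi_q$, condition 3 fails because $m_q\ge1$. Finally, full rank together with (4.1) is equivalent to overlap together with $\xi_0>1$. ∎

*Corollary 2.* Every face misclassifies an observation in each block. So $M(C)=0$ implies $N(C)\ge p$, which gives the bound.

For equality, form a block from $k$ failures with linearly independent rows, all with first coordinate one, and one success at the average of these rows. If $v\ne0$ and $x_i'v\le0$ for all the failures, then $x_i'v<0$ for the success. Hence the block overlaps. With $p$ copies of it, every face with $M=0$ has $N=p$, and one such face has dimension $k$. ∎

*Corollary 3.* Let $e_1$ be the coordinate vector of the intercept. It lies in an open face with $N=0$, so $d=k$.

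Let $k_0\le\min(k,n-n_1)$ be the rank of the failure rows. Choose $k-k_0$ success rows that, together with the failure rows, span $\mathbb R^k$. There is a vector $v$ with $x_i'v=0$ for all failures and $x_i'v=1$ for the chosen successes. For all sufficiently small $t>0$, the vector $v-te_1$ lies in an open face with $M=0$ and
$$
N\le n_1-(k-k_0)\le\min(n_1,n-k).
$$
This proves the bound on $\xi_q$. By (3.3), $\log W_0(-a)=ka\log a+O(a)$ as $a\to\infty$. Theorem 1 now gives the remaining assertions in (a), and also (b).

For (c), propriety requires $\xi_0>1$, and hence $n-k>k$. Conversely, take $k$ failures as in the proof of Corollary 2 and $k+1$ successes at their average. Then $n=2k+1$ and $\xi_0=(k+1)/k>1$. ∎

*Corollary 4.* Let $v\ne0$. At most $k-1$ rows are orthogonal to $v$, and they are linearly independent. Choose $u$ with $\tau_ix_i'u=1$ for these rows. For small $t>0$, the vector $v+tu$ lies in an open face with the same $N$ and $M$ as $v$. So $N_*$ and $M_*$ are attained on open faces. It follows that $\xi_q=N_*/w$. All minimizers of (3.1) have dimension $k$, so $m_q=1$.

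On a flag with $N_k=0$ we have $M_j\ge M_*$ for all $j\ge1$. Hence all slopes satisfy $s_j\ge s_1=\min_{j\ge1}M_j/w_j\ge M_*/w$, and $\kappa\ge(M_*/w)^w$. Equality forces $\psi(t)=M_*t/w$, in which case $h=1$. Equality is attained on any flag ending in an open face with $N=0$ and $M=M_*$. Thus $\kappa_q=(M_*/w)^w$ and $h_q=1$. By Stirling's formula,
$$
W_q(-a)\asymp a^{-w}\,\Gamma(1+wa)\,M_*^{-wa},\qquad a>1,
$$
and Theorem 1 gives the result. ∎

*Corollary 5.* The tail assumptions imply $0<F<1$ everywhere. Apply Theorem 2, and then Lemma 2 with $f(r)=F(-r)$ and $g(r)=1-F(r)$. By (A.1),
$$
I_t\asymp\prod_{j=1}^t\frac1{(\alpha N_j+\alpha'M_j-j-q)_+}.
$$
Every face belongs to a flag, so all these terms are finite exactly under the stated condition. ∎
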